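\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times,amsmath,amssymb,cite}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ub}[1]{\|#1\|_{\star}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{A Short Proof of Practical Consensus for Linear Passive Agents with Bounded Attack Estimation Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the consensus bound of Purohit and Jain for linear passive agents under actuator attack, controlled through a stable event-triggered observer. On every strongly connected digraph, balanced or not, the output differences are ultimately at most $\sqrt{\bar\omega/K}$, where $K$ is the coupling gain. The constant $\bar\omega$ depends on $K$ and on the state and attack estimation errors, and is finite whenever the attack estimation error is bounded. The proof uses one storage inequality and variation of constants. The original theorem also asserts that the bound is always small. With the recursive attack estimator used in the original proof, this is false. We prove it for a controller that remains in the defense mode, provided that the estimator gain is nonsingular and that the estimator increments and the event threshold are small. Examples show that neither condition on the estimator can be dropped.
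\end{abstract}

\section{Introduction}
False Data Injection (FDI) at the actuators can keep a network of agents from reaching agreement. Purohit and Jain \cite{PJ} proposed a defense for linear passive agents, built from an event-triggered observer, an attack estimator and a switching controller. Their main result \cite[Theorem~4]{PJ} states that the loop reaches practical output consensus. For balanced graphs it gives the accuracy as $\sqrt{\bar\omega/K}$, with $\bar\omega$ depending on the state and attack estimation errors.

The argument in \cite{PJ} is the only one we know for this theorem. It combines a composite Lyapunov function for the observer, a proposition on the attack estimator, a synchronization theorem from \cite{chopra}, and an ultimate boundedness argument for the stored energy of the attacked network. The last step treats the power injected by the errors as bounded. That power is proportional to the outputs, which may drift to infinity even while they agree.

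For passive networks \emph{without} inputs, a weighted sum of storage functions is known to give synchronization \cite{chopra,hatanaka}. The result closest to our argument is that of Proskurnikov and Mazo \cite[Theorem~6 and Lemma~18]{PM}, where this sum shows that output differences are square integrable. We repeat that calculation below. Noise has been treated through $L_2$ gains, for example on undirected graphs in \cite{su}, whereas a pointwise bound is needed here. Unlike \cite{PJ}, we apply passivity only to the network without inputs. A square integrable response of a linear system decays exponentially, and so the errors can be handled by convolution.

\emph{Main Contributions:} We prove the bound $\sqrt{\bar\omega/K}$ with an explicit $\bar\omega$, for every strongly connected graph and every switching signal, under a subset of the assumptions of \cite{PJ}. The proof needs no Lyapunov function for the observer, no invariance principle, no bound on the states and no result from \cite{PJ}. The claim that the bound is always small cannot be proved as printed: with the estimator read as in the proofs of \cite{PJ}, the output differences can diverge. We prove that claim for a persistent defense mode with a nonsingular estimator gain, small estimator increments and a small event threshold.

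\emph{Paper Organization:} Section~\ref{model} fixes the model, and Section~\ref{event} bounds the sampling error. The theorem is proved in Section~\ref{main}. Section~\ref{examples}, on which the proof does not rely, explains the form of the statement. Section~\ref{concl} concludes.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. As in \cite{teel}, signals are measured by $\ub{f}=\limsup_{t\to\infty}\|f(t)\|$, and we read the limit in \cite[Theorem~4]{PJ} as an upper limit. Inputs are measurable and locally bounded. For $B$ of full column rank, $B^\dagger=(B^TB)^{-1}B^T$.

The digraph has $N\ge2$ nodes, edge set $\mathbb{E}$, and weights $a_{ij}\ge0$ that are positive exactly when $(j,i)\in\mathbb{E}$. Its Laplacian is $\cL_s$, and $\cL=\cL_s\otimes I_p$, so that $(\cL y)_i=\sum_j a_{ij}(y_i-y_j)$. The matrix $D$ stacks the differences along the edges:
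\[
\|Dy\|^2=\sum_{(i,j)\in\mathbb{E}}\|y_i-y_j\|^2 .
\]

\subsection{Preliminaries}
By the Perron--Frobenius theorem \cite[Chapter~8]{HJ}, a strongly connected digraph has a vector $\pi$ with positive entries such that $\pi^T\cL_s=0$. We scale it so that $\pi_ia_{ij}\ge2$ whenever $a_{ij}>0$.

The next lemma is classical (compare \cite{datko} and \cite[Chapter~5]{chen}). We include its proof.

\begin{lem}\label{gain}
Let $G,E,M$ be constant matrices. If $G\ee^{Et}$ is square integrable on $[0,\infty)$, then it decays exponentially, and every solution of $\dot z=Ez+Mv$ with $\ub{v}<\infty$ satisfies
\[
\ub{Gz}\le\ub{v}\int_0^\infty\|G\ee^{Et}M\|\,dt .
\]
\end{lem}

\begin{proof}
Each entry $f$ of $G\ee^{Et}$ has a rational Laplace transform $\tilde f$. By the Cauchy--Schwarz inequality, $|\tilde f(s)|\le\|f\|_{L_2}/\sqrt{2\operatorname{Re}s}$ for $\operatorname{Re}s>0$. A pole $s_0$ with $\operatorname{Re}s_0\ge0$ would make $|\tilde f(s_0+\sigma)|$ grow at least like $1/\sigma$ as $\sigma\downarrow0$, which this bound excludes. Hence $f$ decays exponentially. Now let $t\to\infty$ and then $T\to\infty$ in
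\[
Gz(t)=G\ee^{E(t-T)}z(T)+\int_T^tG\ee^{E(t-\tau)}Mv(\tau)\,d\tau .\qedhere
\]
\end{proof}

\section{System Model and Problem Statement}\label{model}

\subsection{Agents and Attack}
The model is that of \cite{PJ}. Agent $i$ has state $x_i\in\mathbb{R}^m$, output $y_i\in\mathbb{R}^p$ and matrices $A_i,B_i,C_i$. With stacked vectors and block diagonal matrices,
\begin{equation}\label{plant}
\dot x=Ax+B(u+u^a),\qquad y=Cx,
\end{equation}
where $u$ is the control and the attack obeys $\|u^a\|\le\bar u^a$. We assume the following.
\begin{enumerate}
\item[\textbf{(A1)}] The agents are passive: there are $C^1$ functions $S_i\ge0$ and a number $\lambda\ge0$ such that, for all $x_i$ and $v_i$,
\[
\nabla S_i(x_i)^T(A_ix_i+B_iv_i)\le v_i^TC_ix_i-\lambda S_i(x_i).
\]
\item[\textbf{(A2)}] Each $B_i$ has full column rank.
\item[\textbf{(A3)}] The digraph is strongly connected.
\item[\textbf{(A4)}] The observer gain $H$ makes $A-HC$ Hurwitz.
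\end{enumerate}
Ordinary passivity is the case $\lambda=0$. A positive $\lambda$ is available, for instance, when the storage is quadratic and the dissipation is positive definite. In \cite{PJ}, (A4) appears as a Lyapunov equation.

\subsection{Observer and Switching Controller}

\subsubsection{Observer}
Let $0=t_0<t_1<\cdots$ be the event times, and let $\bar y=y(t_k)$ on $[t_k,t_{k+1})$. The observer is
\begin{equation}\label{obs}
\dot{\hat x}=A\hat x+B(u+\hat u^a)+Hr,\qquad r=\bar y-C\hat x,
\end{equation}
where $\hat u^a$ is the attack estimate. The sampling error and the two estimation errors are
\[
e=\bar y-y,\qquad \xi=x-\hat x,\qquad w=u^a-\hat u^a .
\]
Note that $r=C\xi+e$.

\subsubsection{Controller}
Let $K>0$ and $\hat u^n=-K\cL C\hat x$. Both modes of the controller are described by
\begin{equation}\label{ctrl}
u=\hat u^n-\hat u^a .
\end{equation}
In the \emph{normal} mode, and for $t<0$, we have $\hat u^a=0$. In the \emph{defense} mode,
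\begin{align}
\hat u^a(t)&=B^\dagger\big(\dot{\hat x}-A\hat x-B\hat u^n+B\hat u^a(t-t_d)\big)\nonumber\\
&=\hat u^a(t-t_d)+B^\dagger Hr(t),\label{est}
\end{align}
where $t_d>0$ is the reaction time. We call $B^\dagger H$ the estimator gain. In setting up its model, \cite[Eq.~(8)]{PJ} takes for granted that, for some constant $\psi$,
\begin{equation}\label{inc}
\|\hat u^a(t)-\hat u^a(t-t_d)\|\le\psi t_d .
\end{equation}
We list \eqref{inc} as a hypothesis wherever it is used.

\begin{remark}
Equation \eqref{est} is the estimator as used in \cite[Eq.~(20)]{PJ}. Its first display, \cite[Eq.~(7)]{PJ}, has $u$ in place of $\hat u^n$. In that form $\hat u^a(t)$ cancels from the two sides and is left undefined. Parts (i) and (ii) of Theorem~\ref{T} hold for any signal $\hat u^a$, so they do not depend on the reading.
\end{remark}

\subsection{Problem}
Put $F=A-KB\cL C$. In either mode, \eqref{plant}--\eqref{ctrl} give
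\begin{align}
\dot x&=Fx+Bv,\qquad v=K\cL C\xi+w,\label{X}\\
\dot\xi&=(A-HC)\xi+Bw-He,\label{XI}\\
\dot{\hat x}&=F\hat x+Hr.\label{XH}
\end{align}
Switching thus affects only the inputs of three fixed linear systems. There are two tasks.
\begin{itemize}
\item[\textbf{(P1)}] Bound $\ub{Dy}$ in terms of the estimation errors.
\item[\textbf{(P2)}] In the defense mode, bound $\ub{Dy}$ in terms of $\psi t_d$ and the event threshold.
\end{itemize}

\section{Sampling Error and Zeno Behavior}\label{event}
The trigger of \cite{PJ}, which follows Petri et al.\ \cite{petri}, uses the filter $\dot\eta=-c_1\eta+c_2\|e\|^2$ with $\eta(0)\ge0$. An event resets $e$ to zero whenever equality is reached in
\begin{equation}\label{trig}
(\gamma+dc_2)\|e\|^2\le dc_1\eta+\varOmega ,
\end{equation}
so \eqref{trig} always holds. Here $c_1,\gamma,\varOmega>0$ and $c_2,d\ge0$. The designer chooses $\varOmega$ freely, and hence also the \emph{event threshold} $\bar e=\sqrt{\varOmega/\gamma}$.

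\begin{lem}\label{samp}
The error $e$ is bounded, and $\ub{e}\le\bar e$.
\end{lem}

\begin{proof}
By \eqref{trig}, $\dot\eta\le(c_2\varOmega-\gamma c_1\eta)/(\gamma+dc_2)$. So $\eta\ge0$ is bounded and $c_1\ub{\eta}\le c_2\varOmega/\gamma$. Substituting this in \eqref{trig} gives $\ub{e}^2\le\varOmega/\gamma$.
\end{proof}

\begin{remark}
Events cannot accumulate. On a bounded interval, $\hat u^a(t)$ is a sum of boundedly many current and past values of $B^\dagger H(C\xi+e)$. Gronwall's inequality in \eqref{XI} then bounds $\xi$ and $w$ there, and \eqref{X} bounds $\dot y$. Between two events, $y$ must move by at least $\sqrt{\varOmega/(\gamma+dc_2)}$.
\end{remark}

\section{Closed-Loop Consensus}\label{main}
Parts (i) and (ii) below answer (P1), and part (iii) answers (P2). Each bound on $\ub{Dy}$ also bounds $\limsup_{t\to\infty}\|y_i-y_j\|$ for every $(i,j)\in\mathbb{E}$.

\begin{thm}\label{T}
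Under \textup{(A1)--(A4)} there are constants $\mu,\kappa>0$, determined by the agents, the graph, $H$ and $K$, such that the following hold for every solution of \eqref{plant}--\eqref{ctrl}, \eqref{trig} on $[0,\infty)$.
\begin{enumerate}
\item[(i)] For any switching between the modes,
\begin{gather*}
\ub{Dy}\le\epsilon_o:=\sqrt{\bar\omega/K},\\
\bar\omega=\mu\big(K\|\cL C\|\,\ub{\xi}+\ub{\hat u^a-u^a}\big)^2 .
\end{gather*}
If $\lambda>0$, then $\mu$ can be chosen independently of $K$.
\item[(ii)] For any switching, $\epsilon_o\le\kappa(\ub{\hat u^a-u^a}+\bar e)$.
\item[(iii)] Suppose that $B^\dagger H$ is nonsingular and that, from some time on, the controller is in the defense mode \eqref{est} and \eqref{inc} holds. Then $\ub{Dy}\le\kappa(\psi t_d+\bar e)$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $S(z)=\sum_i\pi_iS_i(z_i)$. Along the network without input, $\dot z=Fz$, with outputs $\zeta_i=C_iz_i$, (A1) gives
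\begin{align*}
\dot S+\lambda S&\le-K\sum_{i,j}\pi_ia_{ij}\,\zeta_i^T(\zeta_i-\zeta_j)\\
&=-\frac K2\sum_{i,j}\pi_ia_{ij}\|\zeta_i-\zeta_j\|^2\le-K\|DCz\|^2 .
\end{align*}
The equality holds because $\pi^T\cL_s=0$ implies $\sum_{i,j}\pi_ia_{ij}(\|\zeta_i\|^2-\|\zeta_j\|^2)=0$. Multiply by $\ee^{\lambda t}$ and integrate. Since $S\ge0$,
\begin{equation}\label{energy}
K\int_0^\infty\ee^{\lambda t}\|DC\ee^{Ft}z_0\|^2dt\le S(z_0)\quad\text{for all }z_0 .
\end{equation}
Thus Lemma~\ref{gain} applies with $G=DC$ and $E=F$.

(i) Applied to \eqref{X}, the lemma gives $\ub{Dy}\le g\ub{v}$, where $g=\int_0^\infty\|DC\ee^{Ft}B\|\,dt<\infty$. So any positive $\mu\ge Kg^2$ will do. If $\lambda>0$, the Cauchy--Schwarz inequality and \eqref{energy}, used for each column $b_k$ of $B$, give
\[
Kg^2\le\frac K\lambda\int_0^\infty\ee^{\lambda t}\|DC\ee^{Ft}B\|^2dt\le\frac1\lambda\sum_kS(b_k).
\]
The right side does not involve $K$.

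(ii) By (A4), Lemma~\ref{gain} applies to \eqref{XI} with $G=M=I$. Together with Lemma~\ref{samp}, it gives
\[
\ub{\xi}\le\big(\|B\|\ub{w}+\|H\|\bar e\big)\int_0^\infty\|\ee^{(A-HC)t}\|\,dt .
\]
Insert this in $\bar\omega$.

(iii) By \eqref{est} and \eqref{inc}, $\ub{r}\le\|(B^\dagger H)^{-1}\|\psi t_d$. Since $y=C\hat x+r-e$, Lemma~\ref{gain} applied to \eqref{XH} gives
\begin{equation}\label{res}
\ub{Dy}\le\ub{r}\!\int_0^\infty\!\|DC\ee^{Ft}H\|dt+\|D\|(\ub{r}+\bar e).
\end{equation}
The two estimates together prove the claim.
\end{proof}

\begin{remark}
Part (i) is the bound stated in \cite[Theorem~4]{PJ}, without the restriction to balanced graphs. If the controller ends in the normal mode, then eventually $w=u^a$. So (ii) gives $\epsilon_o\le\kappa\bar e$ when there is no attack, and $\epsilon_o\le\kappa(\bar u^a+\bar e)$ under an undetected one. For the defense mode, \cite{PJ} draws the estimate $\|w\|\le\psi t_d$ from its Proposition~1. Whenever that estimate is true, (ii) gives $\epsilon_o\le\kappa(\psi t_d+\bar e)$. It can fail (Section~\ref{exA}), and (iii) does not use it. We have not needed controllability, observability, a bound on $\dot u^a$, or a small observer error at the onset of the attack.
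\end{remark}

\begin{remark}
The disagreement also stays bounded if the controller switches forever, provided that $B^\dagger H$ is nonsingular and $\|\hat u^a(t)-\hat u^a(s)\|\le\psi t_d$ for all $|t-s|\le t_d$. At defense instants, $r$ is bounded as in (iii). At a normal instant $t$ we have $\hat u^a(t)=0$, so $\|w(t-\theta)\|\le\bar u^a+\psi(\theta+t_d)$ for $0\le\theta\le t$. Variation of constants in \eqref{XI} then bounds $\xi(t)$, and hence $r(t)$, uniformly in $t$. So \eqref{res} applies.
\end{remark}

\section{Examples}\label{examples}
Throughout this section $N=2$ and $a_{12}=a_{21}=1$. In the first two cases all initial values are zero and $c_2=0$, so that events occur when $\|e\|=\bar e$. The agents in these cases are passive, controllable and observable, (A2)--(A4) hold, and the attack is constant from $t=0$. The detector of \cite{PJ} raises an alarm when
\[
\Delta:=\hat x^T\dot{\hat x}-u^TC\hat x>0 .
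\]
Up to the first event $t_1$, we have $\hat x=0$, $u=0$ and $\Delta=0$.

\subsection{Passive Agents with a Singular Estimator Gain}\label{exA}
Take $A_i=-I_2$, $B_i=C_i=I_2$, $u_2^a=0$ and
\[
H_i=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad u^a_1=\begin{bmatrix}0\\\alpha\end{bmatrix},\qquad\alpha>\bar e .
\]
The second components of $\hat x_i$, $\hat u_i^a$ and $u_i$ remain zero. Those of $y_1$ and $y_2$ are therefore $\alpha(1-\ee^{-t})$ and $0$. Hence $H_2r_2=0$ and $H_1r_1=(\rho,0)^T$, where $\rho=\alpha(1-\ee^{-t_k})$ on $[t_k,t_{k+1})$. The function $\rho$ is nondecreasing, and $\bar e\le\rho\le\alpha$ from $t_1$ on.

Let $q=(q_1,q_2)^T$ collect the first components of $\hat x_1,\hat x_2$, and let $h\ge0$ be the first component of $\hat u^a_1$. Then
\begin{align*}
\dot q&=-(I+K\cL_s)q+(\rho,0)^T,\\
\Delta&=q^T\dot q+K(q_1-q_2)^2+hq_1 .
\end{align*}
The matrix $\ee^{-(I+K\cL_s)t}$ has nonnegative entries and decays exponentially. So $q$ is nonnegative, nondecreasing and bounded. Subtracting its two equations shows that $q_1>q_2$ for $t>t_1$. The alarm is thus on for all $t>t_1$, and $h(t)=h(t-t_d)+\rho(t)$ there.

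It follows that \eqref{inc} holds with $\psi t_d=\alpha$, while $h\to\infty$. The first component $f$ of $y_1-y_2$ satisfies
\[
\dot f=-f-2K(q_1-q_2)-h,
\]
so $f\to-\infty$. Both Proposition~1 and Theorem~4 of \cite{PJ} fail here, and nonsingularity cannot be dropped from (iii).

The example also has bounded $\dot y$, as \cite{PJ} assumes when excluding Zeno behavior. Indeed, extend $u^c=u+u^a$ by zero to $t<0$. Then $\dot y(t)=\int_0^\infty\ee^{-\theta}(u^c(t)-u^c(t-\theta))\,d\theta$, and the difference is $O(1+\theta)$ uniformly in $t$, because $h$ is nondecreasing and satisfies \eqref{inc}.

If instead $0<\alpha<\bar e$, no event follows $t_0$. Then $\ub{y_1-y_2}=\ub{\xi}=\ub{w}=\alpha$ for every $K$, so any valid $\bar\omega$ is at least $K\alpha^2$. Thus $\bar\omega$ must depend on $K$, as it does in (i), and a large gain alone does not improve the accuracy.

\subsection{Passive Agents with Unbounded Estimator Increments}
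Take scalar agents with $A_i=-2$, $B_i=C_i=1$ and $H_i=-1$, so that $B^\dagger H=-I$. Let $u^a=(4,-4)^T$ and $\bar e=\sqrt2$. The signals of agent 2 are the negatives of those of agent 1, whose index we drop. Thus $|e|\le1$ and
\[
\dot\xi=-2\xi+r+4-\hat u^a,\qquad \dot{\hat x}=-(1+2K)\hat x-\bar y .
\]
At $t_1$ we have $\xi=r=1$. Just afterwards $\hat x<0$, $\dot{\hat x}<0$ and $u>0$, so the alarm is raised. Let the controller remain in the defense mode, where $\hat u^a(t)=\hat u^a(t-t_d)-r(t)$.

As long as $\xi\ge1$, we have $r\ge0$ and $\hat u^a\le0$, and hence $\dot\xi\ge4-2\xi$. Therefore $\xi\ge2-\ee^{-2(t-t_1)}$ for all $t\ge t_1$, and $\liminf r\ge1$. This gives in turn $\hat u^a\to-\infty$, $\xi\to\infty$ and $r\to\infty$, so \eqref{inc} fails for every $\psi$.

If $y$ were bounded, then $\bar y$, $\hat x$ and $\xi=y-\hat x$ would be bounded too. So $y_1-y_2=2y$ is unbounded. Hence \eqref{inc} does not follow from the other assumptions and cannot be dropped from (iii).

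\subsection{Single Integrators and the Choice of $\bar\omega$}
The proof in \cite{PJ} takes $\bar\omega$ to be a bound on the injected power $\omega=y^Tv$. We do not, because \eqref{X} with bounded $v$ does not justify that choice. Consider $\dot y=-\cL y+v$ with $K=1$ and $v$ a free input.

For $v=(1,1)^T$ and $y(0)=0$, the outputs agree exactly, yet $\omega=2t$ is unbounded. Next prescribe
\[
y_1-y_2=\sin t,\qquad y_1+y_2=\sqrt{3+\sin2t-\sin^2t},
\]
and set $v=\dot y+\cL y$, which is smooth and periodic. Then
\[
\omega=\tfrac12\tfrac{d}{dt}\|y\|^2+(y_1-y_2)^2=\tfrac12\cos2t+\sin^2t=\tfrac12 ,
\]
whereas $\ub{y_1-y_2}=1>\sqrt{1/2}$.

\section{Conclusions}\label{concl}
For linear passive agents on a strongly connected digraph with a stable observer, the consensus bound of \cite{PJ} was derived from a single storage inequality for the network without inputs. The bound is finite under any switching when the attack estimation error is bounded. In a persistent defense mode with nonsingular $B^\dagger H$, the increment condition \eqref{inc} gives an accuracy of order $\psi t_d+\bar e$. Since \eqref{inc} is not automatic, a natural next question is which gains $H$ guarantee it.

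\begin{thebibliography}{10}

\bibitem{PJ}
P.~Purohit and A.~Jain.
\newblock Passivity-based attack identification and mitigation with event-triggered observer feedback and switching controller.
\newblock arXiv:2403.15697, 2024.

\bibitem{chopra}
N.~Chopra.
\newblock Output synchronization on strongly connected graphs.
\newblock {\em IEEE Transactions on Automatic Control}, 57(11):2896--2901, 2012.

\bibitem{hatanaka}
T.~Hatanaka, N.~Chopra, M.~Fujita, and M.~W. Spong.
\newblock {\em Passivity-Based Control and Estimation in Networked Robotics}.
\newblock Springer, 2015.

\bibitem{PM}
A.~V. Proskurnikov and M.~Mazo~Jr.
\newblock Simple synchronization protocols for heterogeneous networks: beyond passivity (extended version).
\newblock arXiv:1703.02937, 2017.

\bibitem{su}
Y.~Su, S.~Z. Khong, and L.~Su.
\newblock Consensus in plug-and-play heterogeneous dynamical networks: A passivity compensation approach.
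\newblock arXiv:2603.14516, 2026.

\bibitem{teel}
A.~R. Teel.
\newblock A nonlinear small gain theorem for the analysis of control systems with saturation.
\newblock {\em IEEE Transactions on Automatic Control}, 41(9):1256--1270, 1996.

\bibitem{HJ}
R.~A. Horn and C.~R. Johnson.
\newblock {\em Matrix Analysis}.
\newblock Cambridge University Press, second edition, 2013.

\bibitem{datko}
R.~Datko.
\newblock Extending a theorem of A.~M. Liapunov to Hilbert space.
\newblock {\em Journal of Mathematical Analysis and Applications}, 32:610--616, 1970.

\bibitem{chen}
C.-T. Chen.
\newblock {\em Linear System Theory and Design}.
\newblock Oxford University Press, 1999.

\bibitem{petri}
E.~Petri, R.~Postoyan, D.~Astolfi, D.~Ne\v{s}i\'c, and W.~P. M.~H. Heemels.
\newblock Event-triggered observer design for linear systems.
\newblock In {\em 60th IEEE Conference on Decision and Control}, pages 546--551, 2021.

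\end{thebibliography}

\end{document}
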